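# Blur and the Nearly Black Object

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho, Johnstone, Hoch and Stern showed that a nonnegative object with at most a fraction $\epsilon$ of nonzero samples, observed directly in unit white Gaussian noise, has minimax mean squared error $M(\epsilon)\sim 2\epsilon\log(1/\epsilon)$. We study the same problem when the object is first blurred by a fixed, known kernel $\kappa$ on $\mathbb Z^d$ and the whole blurred image is observed. We assume that $\sum_j(1+|j|)^\tau|\kappa_j|<\infty$ for some $\tau>0$.

The minimax risk $M_\kappa(\epsilon)$ is finite if and only if $|\hat\kappa|^{-2}$ is integrable. In that case, as $\epsilon\to0$,
$$M_\kappa(\epsilon)=c\,[M(\epsilon)+2\epsilon\log Z]+o(\epsilon),$$
where $c$ and $Z$ are determined by finitely many eigenvalues. If in addition $\kappa\ge0$, then $M_\kappa(\epsilon)=\|\kappa\|_2^{-2}M(\epsilon)+O(\epsilon^{1+\beta})$ for some $\beta>0$ depending on $\kappa$.

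**Key Words and Phrases.** Deconvolution. Positivity Constraints. Sparsity. Minimax Decision Theory. Higher-Order Asymptotics.

## 1 Introduction

In imaging and spectroscopy a nonnegative object $x$ is typically seen through data
$$y=Kx+z, \tag{1}$$
where $K$ is a known blurring operator and $z$ is noise. Often the object is *nearly black*: at most a small fraction $\epsilon$ of its samples are nonzero. We ask how accurately it can then be recovered.

Donoho, Johnstone, Hoch and Stern [3, Theorem 1] answered this for $K=I$, and hence for orthogonal $K$. They expressed the minimax risk $M(\epsilon)$ as a one-dimensional Bayes problem and proved, for unit noise, that
$$M(\epsilon)=2\epsilon\log(1/\epsilon)\,(1+o(1)). \tag{2}$$
The convergence is slow: at $\epsilon=.01$ the leading term is twice the value they tabulate. Johnstone [8] obtained higher-order terms for $K=I$; see also [6].

Less has been established for other operators. Minimax rates are known under restricted eigenvalue conditions [11]. The leading constant is known for isotropic Gaussian random matrices [12, 5], and [5] lists the fixed non-orthogonal case as open. Coordinatewise thresholding in correlated noise is studied in [9]. Closest in spirit to the present work are [7, 10], which show that small clusters of correlated coordinates govern the exponent of the Hamming risk in variable selection.

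This paper treats convolution operators. For a fixed kernel satisfying the decay condition (3) below, we establish three points.

[I] The minimax risk is finite exactly when the inverse filter is square summable. The operator need not be well conditioned.

[II] When the risk is finite, it can be computed to within $o(\epsilon)$. This determines the leading constant and every correction down to and including the term of order $\epsilon$.

[III] When the risk is finite and the kernel is nonnegative, it equals the risk without blur, at the same signal energy, up to $O(\epsilon^{1+\beta})$.

The expansion (2) is the leading term of [II] for $K=I$. For that operator the refinement of (2) goes back to [8]; our contribution concerns blur.

Section 2 states these results. Section 3 gives the finite-dimensional problem from which they follow, and Section 4 summarizes. The proofs are in Section 5.

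## 2 Recovering a Blurred Object

Let $x$ be indexed by $\mathbb Z^d$ and vanish outside a cube $V$ of $n$ sites. In (1) we take $Kx=\kappa*x$ and observe $y_i$ for all $i\in\mathbb Z^d$. The $z_i$ are independent $N(0,1)$; noise of variance $\sigma^2$ would multiply all risks by $\sigma^2$. Throughout, $\kappa\neq0$ is real and
$$\sum_j(1+|j|)^\tau|\kappa_j|<\infty\quad\text{for some }\tau>0. \tag{3}$$

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero entries. Let $X_n(\epsilon)$ consist of the objects with $x\ge0$ and $\|x\|_0\le n\epsilon$, and put
$$M_{\kappa,n}(\epsilon)=\inf_{\hat x}\sup_{x\in X_n(\epsilon)}n^{-1}E\|\hat x-x\|^2,\qquad M_\kappa(\epsilon)=\sup_n M_{\kappa,n}(\epsilon).$$
For $d=1$ and $K=I$ this is the quantity $M(\epsilon)$ of [3].

Let $g=|\hat\kappa|^2$, and let $G=K^TK$ be the Toeplitz matrix with symbol $g$. With integrals taken against normalized measure on the torus, set
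$$Q=\int 1/g\ \in(0,\infty].$$
If $Q<\infty$, the inverse filter is square summable. Applying it gives
$$\tilde y=x+\xi, \tag{4}$$
where $\xi$ is a stationary Gaussian field of variance $Q$. Its covariance $\Sigma$ has symbol $1/g$.

### 2.1 Extremal Clusters

A group of spikes is hard to recover if it has large energy, uses few nonzero samples, and leaves a faint image.

**Definition 1.** *A cluster is a finitely supported vector $v\ge0$, $v\ne0$. Put*
$$q(v)=\frac{\|v\|^2}{\|v\|_0\,\|Kv\|^2},\qquad c=\sup_v q(v).$$
*A cluster with $q(v)=c$ is called extremal, and so is its support.*

**Proposition 1.** *Assume (3) and $Q<\infty$.*

*(a) The supremum $c$ is finite and attained. Up to translation, there are finitely many extremal supports.*

*(b) If $S$ is extremal, the least eigenvalue of $G_{SS}$ is simple and equals $1/(c|S|)$. The extremal clusters with support $S$ are the positive multiples of one corresponding eigenvector $v_S$, which we normalize by $\|Kv_S\|=1$.*

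*(c) For each $\zeta>0$ there is $\eta\in(0,1/4)$ with the following property. If a cluster satisfies $\|Kv\|\le1+\eta$ and $\|v\|^2\ge(1-\eta)c\|v\|_0$, then its support $S$ is extremal and $\|K(v-v_S)\|\le\zeta$.*

Let $\mathcal S$ contain one extremal support from each translation class. For $S\in\mathcal S$, let $\lambda_1<\lambda_2\le\dots\le\lambda_{|S|}$ be the eigenvalues of $G_{SS}$, and put $b_l=\lambda_1/\lambda_l$. Define
$$D_S=\prod_{l=2}^{|S|}\frac{e^{-b_l/2}}{\sqrt{1-b_l}},\qquad Z=\sum_{S\in\mathcal S}|S|\,D_S. \tag{5}$$
Since $D_S\ge1$, we have $Z\ge1$, with equality exactly when only single spikes are extremal.

### 2.2 The Minimax Risk

Put $L=\log(1/\epsilon)$ and $\nu=\sqrt{2L}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For small $\epsilon$ there is a unique pair $\mu,a>0$ with
$$\mu^2+2a\mu=2L,\qquad \mu\,\phi(a)=2\Phi(a), \tag{6}$$
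because the second equation makes $\mu$ an increasing function of $a$. The first equation comes from the two-point priors of [3], where $a$ is held fixed. Here $\mu\sim\nu$ and $a^2\sim2\log\mu$.

**Theorem 1.** *Assume (3).*

*(1) If $Q=\infty$, then $M_\kappa(\epsilon)=\infty$ for every $\epsilon\in(0,1)$. If $Q<\infty$, then $M_\kappa(\epsilon)\le Q$.*

*(2) If $Q<\infty$, then as $\epsilon\to0$,*
$$M_\kappa(\epsilon)=c\,\epsilon\,\bigl[\mu^2\Phi(a)+2\log Z+o(1)\bigr]. \tag{7}$$
*In particular, $M_\kappa(\epsilon)=c\,[M(\epsilon)+2\epsilon\log Z]+o(\epsilon)$.*

The first two terms of $\mu^2\Phi(a)$ are $2L$ and $-2\sqrt{2L\log L}$. For $K=I$ and $\epsilon=.01$, formula (7) without its remainder gives $.047$; the value tabulated in [3] is $.046$.

The theorem allows $g$ to vanish. For example, it applies to $\hat\kappa(\omega)=(1+e^{i\omega})^\alpha$ with $0<\alpha<1/2$. There the least eigenvalues of the matrices $G_{SS}$ are not bounded away from zero.

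### 2.3 When Blur Is Free

**Theorem 2.** *Assume (3) and $Q<\infty$, and suppose that only single spikes are extremal. Then there is $\beta>0$, depending on $\kappa$, such that*
$$M_\kappa(\epsilon)=\|\kappa\|^{-2}M(\epsilon)+O(\epsilon^{1+\beta})\quad\text{as }\epsilon\to0. \tag{8}$$
*The supposition holds whenever all entries of $G$ are nonnegative, and so for every $\kappa\ge0$.*

A sampled Gaussian kernel of any fixed width is covered, since Poisson summation shows that its transform is positive. By comparison, applying one scalar rule to each coordinate of (4) has worst-case risk at least $QM(\epsilon)$, and $Q>\|\kappa\|^{-2}$ unless $g$ is constant.

Negative correlations can change the answer. Take a two-tap filter in $d=1$ with $G_{ii}=1$ and $G_{i,i+1}=-\rho$, where $0<\rho<1/2$. A cluster whose support is not an interval splits into pieces with orthogonal images, so it is not extremal. On an interval of length $r$ the eigenvalues are $1-2\rho\cos(l\pi/(r+1))$, and the least has a positive eigenvector. Hence
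$$1/c=\min_{r\ge1}\ r\bigl(1-2\rho\cos(\pi/(r+1))\bigr).$$
For $\rho<\rho_*=4/(5\sqrt3)$ the unique minimizer is $r=1$, and $M_\kappa-M=O(\epsilon^{1+\beta})$. At $\rho=\rho_*$, runs of five spikes tie with single spikes. We still have $c=1$, but $Z\approx6.34$, so $M_\kappa-M$ is asymptotic to about $3.7\epsilon$. A first-order result cannot distinguish these two cases.

## 3 A Finite-Dimensional Problem

Assume $Q<\infty$. For an extremal support $S$ and $\zeta>0$, let
$$\Omega_S=\{x\in\mathbb R^S:\ \|K(x-\nu v_S)\|\le\zeta\nu\}.$$
Fix $\zeta_0\in(0,1/2]$ and $v_*>0$ such that, for $\zeta\le\zeta_0$, every entry of every point of every $\Omega_S$ is at least $v_*\nu$.

In the *local problem* on $S$ we observe $u\sim N(x,G_{SS}^{-1})$. A rule $\delta_S(u)$ has risk $R_S(x)=E_x\|\delta_S-x\|^2$. For a finite measure $\Pi$ on $\Omega_S$, define
$$B_S(\Pi)=\inf_{\delta_S}\Bigl\{R_S(0)+\int R_S\,d\Pi\Bigr\},$$
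and put
$$\mathcal M_\zeta(\epsilon)=\sup\Bigl\{\sum_{S\in\mathcal S}B_S(\Pi_S):\ \sum_{S\in\mathcal S}|S|\,\Pi_S(\Omega_S)\le\epsilon\Bigr\}.$$
This is a multivariate relative of Bickel's problem of doing well at a point [1]. It replaces the one-dimensional Bayes formula of [3].

**Theorem 3.** *Assume (3) and $Q<\infty$. Fix $\zeta\in(0,\zeta_0]$ and $\vartheta>0$. There is $\beta>0$ such that, as $\epsilon\to0$,*
$$M_{\kappa,n}(\epsilon)\le\mathcal M_\zeta(\epsilon)+O(\epsilon^{1+\beta})\quad\text{uniformly in }n,$$
$$M_{\kappa,n}(\epsilon)\ge\mathcal M_\zeta(\epsilon)-O(\epsilon^{1+\beta})\quad\text{uniformly in }n\ge\epsilon^{-1-\vartheta}.$$
*In particular, $M_\kappa(\epsilon)=\mathcal M_\zeta(\epsilon)+O(\epsilon^{1+\beta})$.*

Thus (7) and (8) also hold for $M_{\kappa,n}(\epsilon)$, uniformly in $n\ge\epsilon^{-1-\vartheta}$. The exponent in (8) then depends on $\vartheta$ as well.

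### 3.1 Interpretation

Divide the image into blocks whose size is a small power of $1/\epsilon$. Once a block is known to contain signal, locating the spikes within it is cheap. The main loss therefore comes from clusters with $\|Kx\|$ near the detection limit $\nu$. Such a cluster loses about $q(x)\nu^2$ per nonzero sample, which explains $c$.

The constant $Z$ counts the opportunities to hide. It sums over the extremal supports, and the factor $D_S$ accounts for bounded perturbations of the cluster's shape.

## 4 Summary

For kernels satisfying (3), integrability of $|\hat\kappa|^{-2}$ decides whether nearly black objects can be recovered with bounded risk. When they can, blur enters the risk through just two numbers, $c$ and $Z$, up to $o(\epsilon)$. For a nonnegative kernel it enters only through $\|\kappa\|$, up to $O(\epsilon^{1+\beta})$.

These statements concern a fixed kernel. The remainders are not uniform in $\kappa$, and for a wide blur the asymptotic regime may begin only at very small $\epsilon$. Our estimator uses knowledge of $\epsilon$, and we have not tried to optimize $\beta$.

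## 5 Proofs

Theorems 1 and 2 are deduced from Theorem 3, whose proof does not use them. Constants $C$ do not depend on $\epsilon$, $n$ or $x$. Outside Section 5.2.1, we assume that $Q<\infty$ and that $\epsilon$ is sufficiently small.

### 5.1 Proof of Proposition 1

Put
$$Q_j=\inf_{t>0}\Bigl\{\frac1{jt}+\int_{g<t}\frac1g\Bigr\}.$$
Then $Q_j\le Q$ and $Q_j\downarrow0$. If a real vector $v$ has at most $j$ nonzero entries, its Fourier transform satisfies $|\hat v|^2\le j\|v\|^2$. Therefore
$$v^T\Sigma v\le jQ_j\|v\|^2,\qquad \|v\|^2\le jQ_j\|Kv\|^2. \tag{9}$$
The second inequality follows from the first and the Cauchy–Schwarz bound $\|v\|^4\le(v^TGv)(v^T\Sigma v)$. In particular $c\le Q$.

Consider any sequence of clusters with $\|Kv\|=1$ and $q(v)\to c$. By (9), $\|v\|_0$ is bounded. Pass to a subsequence on which it equals $j$, so that $\|v\|^2\to jc$.

Suppose the diameters of the supports tend to infinity along a subsequence. Then $v=v'+v''$, where the two parts are nonzero and the distance between their supports tends to infinity. Hence $v'^TGv''\to0$, and
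$$\|v\|^2\le(j-1)c\,(\|Kv'\|^2+\|Kv''\|^2)=(j-1)c+o(1),$$
a contradiction.

After translating and passing to a further subsequence, the support is therefore a fixed set $S$ and the vectors converge. The limit has $\|Kv\|=1$ and $\|v\|^2=jc$. Since $q\le c$, it has full support $S$ and is extremal. This proves attainment. Applied to a sequence of extremal clusters, the same argument proves finiteness in (a).

Let $v$ be extremal with support $S$. The quadratic form $c|S|\,u^TG_{SS}u-\|u\|^2$ is nonnegative on the orthant of $\mathbb R^S$ and vanishes at the interior point $v$. It is therefore positive semidefinite, with $v$ in its kernel. If the kernel contained a second independent vector, a line through $v$ in the kernel would meet the boundary of the orthant at a nonzero point. That point would have $q>c$. This proves (b).

If (c) failed, there would be counterexamples with $\eta\to0$. They would satisfy $q(v)\to c$ and $\|Kv\|\to1$. The subsequence argument and (b) give a contradiction. ∎

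### 5.2 Proof of Theorem 1

#### 5.2.1 Finiteness

If $Q<\infty$, the estimate (4) has mean squared error $Q$.

Suppose $Q=\infty$. Restrict $x$ to a subcube $U\subset V$ with $|U|\le n\epsilon$ and $|U|\sim n\epsilon$. The matrix $G_{UU}$ is positive definite, and the experiment is equivalent to observing $N(x,G_{UU}^{-1})$. The orthant contains arbitrarily large balls, so the minimax total risk over it is $\operatorname{tr}G_{UU}^{-1}$.

For any finitely supported $h$ whose translate by $i$ is supported in $U$,
$$(G_{UU}^{-1})_{ii}\ge 2h_0-h^TGh .$$
Choose $\hat h$ uniformly close to $1/(g+t)$. The right side then exceeds $\int(g+t)^{-1}-1$, which tends to infinity as $t\downarrow0$. For fixed $h$, all but $o(n)$ sites of $U$ qualify. Hence $M_{\kappa,n}(\epsilon)\to\infty$.

#### 5.2.2 Lower Bound in (7)

Write $F=\mu^2\Phi(a)$ and $t=\mu+a$. By (6), $\mu t=L+\mu^2/2$. Let $\psi(r)=1/(1+e^{-r})$, and let $Y$ be an independent logistic variable, with distribution function $\psi$.

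Diagonalize $G_{SS}$, taking the first eigenvector along $v_S$, and rescale the coordinates. The local observation becomes $w\sim N(\theta,I)$, the set $\Omega_S$ becomes the ball of radius $\zeta\nu$ about $(\nu,0,\dots,0)$, and
$$\|x\|^2=c|S|\Bigl(\theta_1^2+\sum_{l\ge2}b_l\theta_l^2\Bigr). \tag{10}$$

Let $f_x$ be the density of the observation, and put $\bar f=\int f_x\,d\Pi$. Minimizing over the value of the rule at each observation, and then using Cauchy–Schwarz, gives
$$B_S(\Pi)\ge\int E_x\Bigl[\|x\|^2\,\frac{f_0}{f_0+\bar f}\Bigr]\,d\Pi(x). \tag{11}$$

Let $P_S$ be the law under which $\theta_1=\mu$ and the remaining $\theta_l$ are independent $N(0,\sigma_l^2)$, with $\sigma_l^2=b_l/(1-b_l)$. Take $\Pi_S$ to be $(\epsilon D_S/Z)P_S$ restricted to $\Omega_S$. By (5), these measures satisfy the constraint defining $\mathcal M_\zeta$. Computing the Gaussian likelihood ratio gives
$$\bar f/f_0\le e^{\mu(w_1-t)+s},\qquad s=\tfrac12\sum_{l\ge2}b_l(w_l^2-1)-\log Z.$$

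The complement of $\Omega_S$ contributes $o(1)$ to the second moment of $P_S$. Also $w_1-t$ is $N(-a,1)$ and independent of the other coordinates. Thus (10) and (11) give
$$B_S(\Pi_S)\ge c|S|\frac{\epsilon D_S}{Z}\Bigl\{E\Bigl[\Bigl(\mu^2+\sum_{l\ge2}b_l\theta_l^2\Bigr)\Phi\Bigl(a+\frac{Y-s}{\mu}\Bigr)\Bigr]-o(1)\Bigr\},$$
where $\theta\sim P_S$.

By (6), for each real $r$,
$$\mu^2\bigl[\Phi(a+r/\mu)-\Phi(a)\bigr]=2\Phi(a)\int_0^r e^{-av/\mu-v^2/(2\mu^2)}\,dv\longrightarrow2r.$$
The left side is at most $2|r|e^{a|r|/\mu}$ in absolute value. The law of $Y-s$ does not depend on $\epsilon$ and has an exponential moment. By dominated convergence, the expression in braces equals
$$F-2Es+\sum_{l\ge2}b_l\sigma_l^2+o(1)=F+2\log Z+o(1).$$
Sum over $S$ and apply Theorem 3.

#### 5.2.3 Upper Bound in (7)

For real $s$, consider the scalar rule $\delta_s(w)=w\,\psi(\mu(w-t)+s)$. We use the following lemma, proved below.

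**Lemma 1.** *Let $w\sim N(\theta,1)$. There is $\alpha=\alpha(\epsilon)\to0$ such that, uniformly in $s\le\mu^2$ and $0\le\theta\le2\nu$,*
$$E_0\delta_s^2\le(2+o(1))\,\epsilon\,e^{s+\alpha|s|}, \tag{12}$$
$$E_\theta(\delta_s-\theta)^2\le(F-2+o(1))\,e^{-2s/\mu^2}. \tag{13}$$

Choose $\zeta$ so small that $b_l'=b_l/(1-\zeta^2)<1$ for every $S$ and every $l\ge2$. Let $D_S'$ and $Z'$ be given by (5) with $b_l'$ in place of $b_l$. Put
$$s=\tfrac12\sum_{l\ge2}b_l'(w_l^2-1)-\log Z .$$
Estimate $\theta_1$ by $\delta_{\min(s,\mu^2)}(w_1)$, and the other coordinates by zero. Since $s$ is independent of $w_1$, the lemma applies conditionally on $s$.

At the origin $Ee^s=D_S'/Z$. By (12) and dominated convergence,
$$R_S(0)\le(2+o(1))\,c|S|\,\epsilon D_S'/Z.$$

On $\Omega_S$, put $X=\sum_{l\ge2}b_l'\theta_l^2\le\zeta^2\nu^2$. The probability that $s>\mu^2$ is $o(\mu^{-2})$, uniformly. The Laplace transform of a squared normal variable gives
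$$Ee^{-2s/\mu^2}\le\Bigl(1+\frac{2\log Z}{\mu^2}+O(\mu^{-4})\Bigr)e^{-X/(\mu^2+2)}.$$
Use (13), the inequality $e^{-r}\le1-r+r^2/2$, and $F\sim\mu^2\sim\nu^2$. The risk in the first coordinate is then at most
$$F-2+2\log Z+o(1)-(1-\zeta^2)X.$$
The last term cancels the loss $\sum_{l\ge2}b_l\theta_l^2$ in the other coordinates. By (10),
$$\sup_{\Omega_S}R_S\le c|S|\,[F-2+2\log Z+o(1)].$$

Consequently
$$\mathcal M_\zeta(\epsilon)\le c\epsilon\,[F+2\log Z+2(Z'/Z-1)+o(1)].$$
Apply Theorem 3, and then let $\zeta\downarrow0$, so that $Z'\to Z$. This proves (7). The last assertion of the theorem follows by comparison with $K=I$, where $c=Z=1$. ∎

**Proof of Lemma 1.** Write $p=\psi(\mu(w-t)+s)$. Then
$$p^2\phi(w)=\epsilon e^s\,p(1-p)\,\phi(w-\mu).$$
Substitute $r=\mu(w-t)+s$, and use $\psi(1-\psi)=\psi'$. We have
$$\phi(w-\mu)\le\phi(a)e^{a|r-s|/\mu},\qquad |w|\le t\,e^{|r-s|/(\mu t)}.$$
With $\alpha=a/\mu+2/(\mu t)$, it follows that
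$$E_0\delta_s^2\le\epsilon\,e^{s+\alpha|s|}\,\frac{t^2\phi(a)}{\mu}\int\psi'(r)e^{\alpha|r|}\,dr.$$
The fraction tends to 2 and the integral tends to 1. This proves (12).

For (13), put $z=w-\theta$ and $a'=t-\theta-s/\mu$. Then $p=\psi(\mu(z-a'))$, and the risk equals
$$\theta^2E(1-p)^2-2\theta E[zp(1-p)]+E[z^2p^2]. \tag{14}$$
We need two elementary facts. First, by (6) and log-concavity of $\Phi$, the function $\Phi(r)e^{-2r/\mu}$ increases up to $r=a$ and decreases afterwards. Second, $\theta^2e^{2(\mu-\theta)/\mu}\le\mu^2$, that is,
$$\theta^2e^{2(a'-a)/\mu}\le\mu^2e^{-2s/\mu^2}. \tag{15}$$
Note also that $e^{-2s/\mu^2}\ge e^{-2}$.

Suppose $a'\ge a/2$. Then $p\le e^{-\mu a/4}$ for $z\le a/4$, so each of the last two terms of (14) is bounded above by $o(1)$. Let $Y^*$ be the minimum of two independent logistic variables. Its survival function is $(1-\psi)^2$, and its mean is $-\int\psi(1-\psi)=-1$. By the two facts,
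$$\theta^2E(1-p)^2=\theta^2E\,\Phi(a'+Y^*/\mu)\le Fe^{-2s/\mu^2}Ee^{2Y^*/\mu^2}.$$
Since $Ee^{2Y^*/\mu^2}=1-2/\mu^2+O(\mu^{-4})$, this gives (13).

Suppose $a'<a/2$. The last two terms of (14) are $O(1)$, because $\int p(1-p)\,dz=1/\mu$. The first is at most $\theta^2\Phi(a'+1)+o(1)$. By the two facts,
$$\theta^2\Phi(a'+1)\le\mu^2\,\Phi(a/2+1)\,e^{a/\mu}\,e^{-2s/\mu^2}.$$
Now $1-\Phi(a/2+1)=\mu^{-1/4+o(1)}$, while $\mu^2-F=O(\mu)$. The right side is therefore at most $(F-\mu)e^{-2s/\mu^2}$. This leaves room for the $O(1)$ terms, and (13) follows. ∎

### 5.3 Proof of Theorem 2

If only single spikes are extremal, there is one local problem. It is scalar, with noise variance $\|\kappa\|^{-2}$. By scaling, $\mathcal M_\zeta(\epsilon)$ is exactly $\|\kappa\|^{-2}$ times its value for $K=I$. Apply Theorem 3 to both operators to obtain (8).

If the entries of $G$ are nonnegative, every cluster has $\|Kv\|^2\ge\|\kappa\|^2\|v\|^2$. Hence $q(v)\le\|\kappa\|^{-2}/\|v\|_0$, and only single spikes are extremal. ∎

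### 5.4 Proof of Theorem 3

#### 5.4.1 Blocks

We choose constants in the following order.

- Take $\eta$ from Proposition 1(c), with $\zeta/2$ in place of $\zeta$.
- Choose $j_0$ with $Q_{j_0}\le c/4$. By (9), extremal supports have fewer than $j_0$ points.
- Choose $\gamma>0$ so that
$$3\gamma\le\eta,\qquad 2\gamma\sqrt Q<v_*,\qquad \bigl(\sqrt{(1-\eta)c}+5\gamma\sqrt Q\bigr)^2\le(1-\eta/2)c.$$
- Put $m=\lceil\epsilon^{-\beta_1}\rceil$ and $N=m^d$, with $\beta_1>0$ so small that $N^{j_0+1}\le\epsilon^{-\gamma^2/8}$ and $m^4\le\epsilon^{-\vartheta}$.

Partition $\mathbb Z^d$ into cubes of side $m$, called blocks. In a block $W$, the data $\tilde y_W=x_W+\xi_W$ depend on $x$ only through $x_W$. Put $H=(\Sigma_{WW})^{-1}$. Call a subset of $W$ *interior* if its sup-norm distance from the complement of $W$ exceeds $\sqrt m$.

**Lemma 2.** *There is $\Delta=O(m^{-\tau})$ such that $G_{SS}\preceq(1+\Delta)H_{SS}$ for every interior $S$ with $|S|\le j_0$.*

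**Proof.** Let $g_*$ be the Fourier sum of $g$ over indices of sup-norm at most $\sqrt m$. By (3), $\|g-g_*\|_\infty=O(m^{-\tau/2})$. If $v$ is supported on $S$, the vector $h$ with $\hat h=g_*\hat v$ is supported in $W$. Hence
$$v^THv\ge2h^Tv-h^T\Sigma h=v^TGv-\int\frac{(g-g_*)^2|\hat v|^2}{g}.$$
By (9), the last integral is at most $Cm^{-\tau}v^TGv$. ∎

For $v\in\mathbb R^W$, let $T(v)$ be the largest of the quantities
$$\|\Sigma_{SS}^{-1/2}v_S\|,\qquad \|H_{SS}^{-1/2}(Hv)_S\|,\qquad S\subset W,\quad 1\le|S|\le j_0.$$
Then $T$ is a norm, and $\|v\|_\infty\le\sqrt Q\,T(v)$. At $v=\xi_W$, each of these quantities has a chi distribution with at most $j_0$ degrees of freedom. A union bound gives
$$P\{T(\xi_W)>\gamma\nu\}\le CN^{j_0}\epsilon^{\gamma^2/2},\qquad P\{T(\xi_W)>(1+\gamma)\nu\}\le2N^{j_0}\epsilon^{1+\gamma}. \tag{16}$$

Define
$$\mathcal G=\{T(\xi_W)\le\gamma\nu\},\qquad \ell=\gamma\nu\sqrt Q,\qquad \hat S=\{i\in W:|\tilde y_i|>\ell\}.$$
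On $\mathcal G$ we have $\|\xi_W\|_\infty\le\ell$, so $\hat S$ is contained in the support of $x_W$. If $x_W\in\Omega_S$, then $\hat S=S$ on $\mathcal G$, because $v_*\nu>2\ell$.

#### 5.4.2 Upper Bound

**Lemma 3.** *There are local rules for which, with $\Lambda=\max_S|S|^{-1}\sup_{\Omega_S}R_S$,*
$$\sum_{S\in\mathcal S}R_S(0)+\epsilon\Lambda\le\mathcal M_\zeta(\epsilon)+\epsilon^2=O(\epsilon L),\qquad \Lambda\ge(1-o(1))\,c\nu^2.$$

**Proof.** We may restrict the rules to take values in a ball containing $0$ and $\Omega_S$. The sum of the quantities $R_S(0)+\int R_S\,d\Pi_S$ is convex in the rules. It is affine and weakly continuous in $(\Pi_S)$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [4] permits the supremum and infimum to be interchanged. This gives the first inequality, and the zero rule gives $\mathcal M_\zeta=O(\epsilon L)$.

Fix $r\in(1-\zeta,1)$ and put $x=r\nu v_S$. With $P_x$-probability tending to one, $dP_x/dP_0\le\epsilon^{-r}$. Therefore
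$$P_x\{\|\delta_S\|>1\}\le\epsilon^{-r}R_S(0)+o(1)\to0.$$
It follows that $R_S(x)\ge(1-o(1))\,r^2c|S|\nu^2$. Let $r\uparrow1$. ∎

*The estimator.* For an interior extremal support $S\subset W$, form $u=H_{SS}^{-1}(H\tilde y_W)_S$. If $x_W$ is supported on $S$, then $u\sim N(x_S,H_{SS}^{-1})$. By Lemma 2, we can add independent noise to make the covariance exactly $(1+\Delta)G_{SS}^{-1}$. Having done so, apply the rule of Lemma 3 in the form
$$\delta_S^*=\sqrt{1+\Delta}\;\delta_S\bigl(u/\sqrt{1+\Delta}\bigr).$$
Its risk at $x_S$ is $(1+\Delta)R_S(x_S/\sqrt{1+\Delta})$.

Set $x^0=\delta^*_{\hat S}$ if $\hat S$ is an interior extremal support contained in $V$, and $x^0=0$ otherwise. Let $\check x$ equal $\tilde y$ on $\hat S$ and zero elsewhere. Say that there is an *alarm* if $T(\tilde y_W)>(1+\gamma)\nu$. Define $\hat x_W$ as the Euclidean projection of $x^0$ onto the ball with center $\check x$ and radius
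$$\ell|\hat S|^{1/2}\ \text{ if there is an alarm},\qquad \ell|\hat S|^{1/2}+\|\check x\|\ \text{ otherwise}.$$

Without an alarm, $\|\check x\|^2\le CNL$. So in all cases
$$\|\hat x_W-x_W\|^2\le CN(L+\|\xi_W\|_\infty^2).$$
Truncating $\|\xi_W\|_\infty^2$ at $8QL$ shows that an event of probability $P$ contributes at most $CNLP+\epsilon^2$ to the risk. By (16), the complement of $\mathcal G$ contributes at most $\epsilon^{\gamma^2/4}$.

*Empty blocks.* Let $x_W=0$. By (16), the alarm contributes at most $\epsilon^{1+\gamma/2}$. Without an alarm the ball contains $0$, so $\|\hat x_W\|\le\|x^0\|$. The risk is therefore at most
$$(1+\Delta)\sum_{S\subset W\cap V}R_S(0)+\epsilon^{1+\gamma/2}, \tag{17}$$
where the sum runs over extremal supports.

*Occupied blocks.* Let $x_W$ have support $A$, with $|A|=j\ge1$. On $\mathcal G$ we have $|\hat S|\le j$ and $\|\check x-x_W\|\le2\ell\sqrt j$. Hence, on $\mathcal G$,
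$$\|\hat x_W-x_W\|\le\begin{cases}3\ell\sqrt j&\text{with an alarm},\\ \|x_W\|+5\ell\sqrt j&\text{without one}.\end{cases} \tag{18}$$
If $\mathcal G$ occurs without an alarm, the triangle inequality also gives
$$T(x_W)\le(1+2\gamma)\nu. \tag{19}$$
There are four cases.

(i) *$A$ is interior and extremal, and $\|K(x_W-\nu v_A)\|\le\zeta\nu/2$.* On $\mathcal G$ we have $\hat S=A$ and $\|\check x-x_W\|\le\ell\sqrt j$. The ball thus contains $x_W$, and projection cannot increase the loss of $\delta_A^*$. Also $x_W/\sqrt{1+\Delta}\in\Omega_A$. So $\mathcal G$ contributes at most $(1+\Delta)j\Lambda$.

(ii) *$j\ge j_0$.* Let $S$ carry the $j_0$ largest entries of $x_W$. If (19) holds, then (9) gives
$$\|x_W\|^2\le(j/j_0)\|x_S\|^2\le jQ_{j_0}(1+2\gamma)^2\nu^2\le(1-\eta)cj\nu^2.$$
By (18), the choice of $\gamma$ and Lemma 3, the loss on $\mathcal G$ is at most $(1-\eta/2)cj\nu^2\le j\Lambda$.

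(iii) *$j<j_0$ and $A$ is interior, but (i) fails.* If (19) holds, taking $S=A$ in the definition of $T$ gives $x_W^THx_W\le(1+2\gamma)^2\nu^2$. By Lemma 2, $\|Kx_W\|\le(1+\eta)\nu$. Since (i) fails, Proposition 1(c) forces $\|x_W\|^2<(1-\eta)cj\nu^2$. As in (ii), the loss on $\mathcal G$ is at most $j\Lambda$.

(iv) *$j<j_0$ and $A$ is not interior.* By (18) and (19), the loss on $\mathcal G$ is at most $CL$. We charge it to a nonzero entry of $x_W$ within distance $\sqrt m$ of the complement of $W$.

*Summation.* Shift the partition uniformly at random, as in cycle spinning [2]. A given site lies within distance $\sqrt m$ of the complement of its block with probability $O(m^{-1/2})$. At most $n$ blocks meet $V$, and each $S\in\mathcal S$ has at most $n$ translates in $V$. Adding (17) and the four cases, we obtain for $x\in X_n(\epsilon)$
$$n^{-1}E\|\hat x-x\|^2\le(1+\Delta)\Bigl[\sum_{S\in\mathcal S}R_S(0)+\epsilon\Lambda\Bigr]+\epsilon^{1+\gamma/2}+\epsilon^{1+\gamma^2/4}+C\epsilon Lm^{-1/2}.$$
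Here $\hat x$ is set to zero on blocks that miss $V$. Averaging over the auxiliary randomization can only reduce the risk. Lemma 3 now gives the upper bound, uniformly in $n$.

#### 5.4.3 Lower Bound

We use an independent-blocks prior, a standard device (see, for example, [6]). Fix measures $\Pi_S$ satisfying the constraint in $\mathcal M_\zeta$, and extend them by translation to all extremal supports. Align the partition with a corner of $V$. In each block $W\subset V$, independently, draw $x_W$ from
$$(1-1/m)\sum_{S\subset W}\Pi_S,$$
with the remaining mass, which is at least $1-N\epsilon$, placed at zero. Put $x=0$ elsewhere.

Fix a block. Revealing all other blocks can only lower its Bayes risk, so we may suppose that the data are $Kx_W+z$. The events $\mathcal E_S=\{\hat S=S\}$ are disjoint. The Bayes risk of any estimator $\hat x_W$ is therefore at least $(1-N\epsilon)(1-1/m)$ times
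$$\sum_{S\subset W}\Bigl\{E_0\bigl[\|\hat x_W\|^2;\mathcal E_S\bigr]+\int E_x\bigl[\|\hat x_W-x\|^2;\mathcal E_S\bigr]\,d\Pi_S(x)\Bigr\}. \tag{20}$$

For objects supported on $S$, the statistic $G_{SS}^{-1}(K^Ty)_S$ is sufficient and has the law of the local observation. Thus no estimator based on $y$ can improve on $B_S(\Pi_S)$. Applying this to $\hat x_W1_{\mathcal E_S}$ shows that the expression in braces is at least
$$B_S(\Pi_S)-\int\|x\|^2P_x(\mathcal E_S^c)\,d\Pi_S\ \ge\ B_S(\Pi_S)-CL\epsilon^{1+\gamma^2/4}.$$
The last step uses (16) and the inclusion $\mathcal G\subset\mathcal E_S$ for $x\in\Omega_S$.

Each $S\in\mathcal S$ has at least $N(1-C/m)$ translates in a block. Complete blocks cover a fraction at least $1-dmn^{-1/d}$ of $V$. For $n\ge\epsilon^{-1-\vartheta}$, the Bayes risk per site is consequently at least
$$\sum_{S\in\mathcal S}B_S(\Pi_S)-O(\epsilon^{1+\beta})$$
for some $\beta>0$, uniformly in the $\Pi_S$.

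It remains to impose the sparsity constraint. Under the prior, $\|x\|_0$ is a sum of independent variables in $[0,j_0]$, with mean at most $(1-1/m)n\epsilon$. Since $n\epsilon\ge m^4$, Chernoff's bound gives
$$P\{x\notin X_n(\epsilon)\}\le e^{-n\epsilon/(Cm^2)}\le e^{-m^2/C}.$$
The prior is supported in $[0,C\nu]^V$, and clipping an estimator to this cube cannot increase its loss there. The Bayes risk per site is therefore at most $M_{\kappa,n}(\epsilon)+CLe^{-m^2/C}$. Taking the supremum over the $\Pi_S$ completes the proof. ∎
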